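\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\com}{\mathit{com}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\s}[1]{\textsf{#1}}
\newcommand{\eps}{\varepsilon}

\title{Lower bounds for the parallel and dynamic construction of optimal factoring automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factoring automata are used to compile logic programs. Such an automaton is a trie
for a list of $n$ strings of length $m$ that keeps the strings in their given order
but may read their positions in a different order on each path. Erlebach and
Papadopoulos [arXiv, 2024] construct one of minimum size in $O(n^2m)$ time and
suggest that this may be parallelizable. We show that deciding whether the minimum
size is at most a given number is LOGCFL-complete. With polynomially many
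processors, the problem therefore has the parallel complexity of context-free
recognition. We also show that, under the combinatorial $k$-clique hypothesis, no
combinatorial algorithm with polynomial preprocessing time can maintain the minimum
size under changes of a single character in amortized time $O((n^2m)^{1-\eps})$,
for any $\eps>0$. Both lower bounds hold for the unweighted problem on binary
strings with $m=8n$.
\end{abstract}

\section{Introduction}
A Prolog system tries the rules of a predicate in the order in which they were
written. Neighboring rule heads often agree in some of their arguments, and
\emph{unification factoring} compiles them so that the shared work is done only
once. Dawson et al.~\cite{DRSS} reduced the search for the best such compilation to
the following problem about strings.

Let $\calS=(S_1,\ldots,S_n)$ be a tuple of strings of length $m$ in which
consecutive strings are distinct. A \emph{factoring automaton} (FA) for $\calS$ is
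an ordered rooted tree with $n$ leaves, each at depth $m$. Every inner node $v$
tests a position $p(v)$, and every root-to-leaf path tests each position once. The
edges carry characters, and the edges to two consecutive children of a node carry
different characters. On the path to the $i$-th leaf, the edge leaving $v$ must
carry the character of $S_i$ in position $p(v)$. The \emph{optimal factoring
automaton} (OFA) problem asks for a FA whose \emph{size}, that is, number of edges,
is minimum. We write $\opt(\calS)$ for this minimum. Figure~\ref{fig:FA} gives an
example.

\begin{figure}
\centering
\begin{tikzpicture}[level distance=11mm,
  level 1/.style={sibling distance=40mm},
  level 3/.style={sibling distance=16mm},
  inn/.style={circle,draw,inner sep=2pt}, lf/.style={draw}]
\node[inn]{3}
 child { node[inn]{1}
   child { node[inn]{2}
     child { node[lf]{\s{000}} edge from parent node[left]{\s{0}} }
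     child { node[lf]{\s{010}} edge from parent node[right]{\s{1}} }
     edge from parent node[left]{\s{0}} }
   edge from parent node[above left]{\s{0}} }
 child { node[inn]{2}
   child { node[inn]{1}
     child { node[lf]{\s{011}} edge from parent node[left]{\s{0}} }
     child { node[lf]{\s{111}} edge from parent node[right]{\s{1}} }
     edge from parent node[right]{\s{1}} }
   edge from parent node[above right]{\s{1}} };
\end{tikzpicture}
\caption{An optimal FA, of size $8$, for $(\s{000},\s{010},\s{011},\s{111})$.
Each inner node shows the position that it tests.}
\label{fig:FA}
\end{figure}

Dawson et al.\ solved the OFA problem in $O(n^2m(n+m))$ time, and Erlebach and
Papadopoulos~\cite{EP} lowered this to $O(n^2m)$. The latter paper closes with the
suggestion that its algorithms may be parallelizable. Another natural way to save
time is to reuse the computation after a small edit of the program. We prove limits
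for both approaches.

Our first result is that the \emph{OFA decision problem}, which asks whether
$\opt(\calS)\le s$ for a given number $s$, is complete for LOGCFL, the class of
problems that reduce in logarithmic space to a context-free language. Membership
uses standard methods, and it yields an optimal FA in $O(\log(nm))$ time on a CRCW
PRAM with polynomially many processors. Polylogarithmic time for similar dynamic
programs was obtained by Rytter~\cite{Rytter}, among others. Our contribution is
the hardness. It holds under projections, so any improvement in circuit depth or
working space for the OFA problem carries over to all context-free languages and to
directed reachability.

Our second result concerns the \emph{dynamic OFA problem}, in which one character
changes at a time and $\opt(\calS)$ is reported after each change. We show that for
$m=8n$, polynomial preprocessing time and amortized update time $O(n^{3-\eps})$,
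where $0<\eps\le1$, would allow us to detect a $k$-clique in a graph with $q$
vertices in $O(q^{k-\eps})$ time for every sufficiently large constant $k$. The
combinatorial $k$-clique hypothesis excludes this for combinatorial algorithms.
Under that hypothesis and among such algorithms, running the algorithm of~\cite{EP}
from scratch after every change is optimal on these instances up to a factor of
$n^{o(1)}$. Both lower bounds use binary strings and no weights, so they also apply
to the weighted problem treated in~\cite{DRSS,EP}.

We know of no earlier lower bound for the parallel or the dynamic OFA problem. The
NP-completeness result of Comer and Sethi~\cite{CS} is for tries whose leaves may
be reordered. Our proofs start from two known ideas. The unfolding of a circuit
into a labeling problem on a tree follows Gottlob et al.~\cite{GLS}; see also
Lohrey~\cite{Lohrey}. Selecting part of a clique by updates is a technique used by
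Jin and Xu~\cite{JX}, and by Hu et al.~\cite{HNS}, who showed that recomputation is
conditionally optimal for weighted tree edit distance and related problems. The new
ingredient is an encoding of labeling problems by factoring automata. Its
difficulty is that an OFA instance has no costs that we could choose, and that a FA
may test any unused position at any node.

Section~\ref{sec:prelim} fixes notation and states the results that we cite.
Section~\ref{sec:ep} recalls the known algorithm in that notation.
Section~\ref{sec:lower} contains the two lower bounds and the encoding behind them,
and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelim}
Let $[x]=\{1,\ldots,x\}$. We assume that $n\ge2$ and that characters have
$O(\log(nm))$ bits. The \emph{gap} $g\in[n-1]$ lies between $S_g$ and $S_{g+1}$.
The \emph{column} of position $j$ is the set of gaps
\[
B_j=\{g\in[n-1] \mid S_g[j]\ne S_{g+1}[j]\}.
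\]
Conversely, any sets $B_1,\ldots,B_m$ with union $[n-1]$ are the columns of the
binary strings defined by
\begin{equation}
S_i[j]=|B_j\cap[i-1]| \bmod 2 .
\label{eq:strings}
\end{equation}
We will describe instances by their columns.

A \emph{piece} is a non-empty interval $I$ of gaps, and
$\com(I)=\{j\mid B_j\cap I=\emptyset\}$ is the set of positions in which all
strings adjacent to its gaps agree. If $B_j$ meets $I$, we can \emph{cut} $I$ with
$B_j$. This deletes the gaps of $B_j\cap I$ and leaves the maximal intervals of
$I\setminus B_j$ as new pieces. A \emph{cutting} starts from the piece $[n-1]$ and
cuts one piece at a time until no gap is left. If $I_g$ denotes the piece from
which $g$ is deleted, the \emph{saving} of the cutting is $\sum_g|\com(I_g)|$. In
Figure~\ref{fig:FA} we have $B_1=\{3\}$, $B_2=\{1\}$ and $B_3=\{2\}$. Cutting first
with $B_3$ leaves the pieces $\{1\}$ and $\{3\}$, and the saving is $2+0+2=4$.

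We use two characterizations of LOGCFL. By a theorem of Sudborough~\cite{Sud}, it
consists of the languages accepted in polynomial time by a nondeterministic machine
with logarithmic work space and an additional unbounded stack. By a theorem of
Venkateswaran~\cite{Ven}, it also consists of the languages accepted by
logspace-uniform \emph{semi-unbounded} circuits of polynomial size and logarithmic
depth. These have OR gates of any fan-in, AND gates of fan-in two, and input gates
that hold constants, input bits or negated input bits. A CRCW PRAM with
polynomially many processors can simulate them in logarithmic time~\cite{SV}.

A reduction is a \emph{logspace-uniform projection} if, for each input length
$\ell$, every output bit is a fixed constant, a fixed input bit or the negation of
one, and this pattern can be computed from $1^\ell$ in logarithmic space.

The \emph{combinatorial $k$-clique hypothesis}~\cite{ABV,JX} states that there are
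no constants $k\ge3$ and $\eps>0$ for which a combinatorial algorithm detects a
$k$-clique in a graph with $q$ vertices in $O(q^{k-\eps})$ time. As usual,
``combinatorial'' is an informal term that excludes methods such as fast matrix
multiplication. We state our result as a reduction that is valid for all
algorithms, so the term enters only when the hypothesis is applied.

\section{The algorithm by Erlebach and Papadopoulos}
\label{sec:ep}
Both known algorithms use the fact that a FA loses nothing by testing common
positions before it branches~\cite[Property~2]{DRSS}. We derive this fact in the
form in which we need it.

Take any FA, and let $\delta_g$ be the depth of the lowest common ancestor of the
leaves $g$ and $g+1$. If the root-to-leaf paths are added from left to right, the
path to leaf $g+1$ brings $m-\delta_g$ new edges. The size is therefore
$nm-\sum_g\delta_g$. For a node $v$ with at least two children, let $I$ be the set
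of gaps between the leaves below $v$. Two consecutive leaves below $v$ lie below
different children exactly if their strings differ in position $p(v)$. Hence these
nodes form a cutting in which $v$ cuts $I$ with $B_{p(v)}$. The positions tested
above $v$ are distinct and belong to $\com(I)$, so $\delta_g\le|\com(I_g)|$ for all
$g$.

Conversely, a cutting gives a FA as follows. At a piece $I$, test the positions of
$\com(I)$ that have not yet been tested, and then branch on the position whose
column cuts $I$. Once a single string remains, test its remaining positions. This
FA has $\delta_g=|\com(I_g)|$ for all $g$, which proves the following lemma.

\begin{lemma}
\label{lem:saving}
The value $\opt(\calS)$ equals $nm$ minus the maximum saving of a cutting.
\end{lemma}

The maximum saving $G(I)$ that can be obtained on a piece $I$ satisfies
\begin{equation}
G(I)=\max_{j\notin\com(I)}\Bigl(|B_j\cap I|\cdot|\com(I)|+\sum_{J}G(J)\Bigr),
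\label{eq:dp}
\end{equation}
where $J$ ranges over the maximal intervals of $I\setminus B_j$. Up to a change of
variables, this is the recurrence of Dawson et al. The improvement by Erlebach and
Papadopoulos comes from the observation that extending $I$ by one gap to the right
affects only the last term of the sum. Each of the $O(n^2m)$ pairs $(I,j)$ can then
be handled in constant time.

\section{Lower bounds for optimal factoring automata}
\label{sec:lower}
We first state the properties of our encoding. Sections~\ref{sec:parallel}
and~\ref{sec:dynamic} derive the two lower bounds from these properties, and
Sections~\ref{sec:prices} and~\ref{sec:encoding} construct the encoding.

A \emph{labeling instance} has a label set $[q]$ and an ordered rooted tree with
$t\ge2$ nodes, whose edges $uv$ are directed from parent to child. It may have one
further edge $ac$, called the \emph{chord}, where $a$ is the root and $c$ is the
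last child of a child $b$ of $a$. Each node $v$ has a table
$f_v\colon[q]\to\{0,2\}$. Each edge $uv$, including the chord, has a table
$f_{uv}\colon[q]^2\to\{0,\ldots,6q\}$ with
\begin{equation}
|f_{uv}(i-1,y)-f_{uv}(i,y)|\le3 \qquad (2\le i\le q,\ y\in[q]).
\label{eq:lip}
\end{equation}
A \emph{labeling} $x$ assigns a label $x_v\in[q]$ to each node $v$. Its cost at $v$
is
\[
F_v(x)=f_v(x_v)+\sum_{u\,:\,uv\text{ is an edge}}f_{uv}(x_u,x_v).
\]

\begin{lemma}
\label{lem:encoding}
Every labeling instance has an encoding as a tuple $\calS$ of $n=\Theta(qt^2)$
binary strings of length $8n$ with the following properties, where $W=4n$.
\begin{itemize}
\item[(P1)] There are integer-valued functions $\Phi$ and $\mu_v$ with
$0\le\mu_v\le W/2$ such that
\[
\opt(\calS)=\min_x\Bigl(\Phi(x)+\sum_v\bigl(W-\mu_v(x)\bigr)F_v(x)\Bigr).
\]
Neither $n$ nor these functions depend on the tables.
\item[(P2)] Without a chord, $\Phi$ is constant. With a chord, $\mu_b=1$ and $\Phi$
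depends only on $x_a$ and $x_b$. In that case $\Phi$ changes by at most $W-1$ when
$x_a$ changes by one, and by at most $5(W-1)$ when $x_b$ changes by one.
\item[(P3)] For fixed edge tables, each entry $f_v(y)$ has four characters of
$\calS$ of its own, and switching the entry between $0$ and $2$ flips exactly these
characters. Consecutive strings stay distinct under any flips of such characters.
\item[(P4)] The strings and $\Phi$ can be computed in logarithmic space. For a
fixed tree, the strings can be computed in $O(q^2)$ time, and a value of $\Phi$ or
the four characters of an entry can be found in constant time.
\end{itemize}
\end{lemma}

\subsection{Parallel complexity of the OFA problem}
\label{sec:parallel}
To decide whether $\opt(\calS)\le s$, a nondeterministic machine keeps the
endpoints of the uncut pieces on its stack. It pops a piece $I$, guesses a position
$j\notin\com(I)$, adds $|B_j\cap I|\cdot|\com(I)|$ to a counter, and pushes the new
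pieces. The stack is empty after at most $n-1$ rounds, and the machine accepts if
the counter is at least $nm-s$. It uses logarithmic work space and polynomial time.
By Lemma~\ref{lem:saving}, the OFA decision problem is in LOGCFL.

A CRCW PRAM can solve the decision problem for all subtuples of consecutive strings
and all $s\le nm$ at once. This gives all values $G(I)$ in $O(\log(nm))$ time. It
then selects, for every $I$, a position that attains the maximum in~(\ref{eq:dp}).
The pieces reachable from $[n-1]$ under these choices form an optimal cutting. They
are found by $O(\log n)$ squarings of a Boolean matrix, each in constant time. The
paths of the FA between its branching nodes are determined by the sets $\com(I)$,
and can be written out using prefix sums.

For hardness, fix a language in LOGCFL and an input length $\ell$. Let its
semi-unbounded circuit have the gate set $[q]$ and depth $H=O(\log\ell)$, where we
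may assume $H\ge1$. Take the complete binary tree of height $H$, which has
$\ell^{O(1)}$ nodes, and no chord. We require the following of a labeling.
\begin{itemize}
\item The root is labeled with the output gate.
\item If an inner node is labeled with an AND gate, its $i$-th child is labeled
with the $i$-th input of that gate, for $i=1,2$.
\item If an inner node is labeled with an OR gate, each child is labeled with some
input of that gate.
\item If an inner node is labeled with an input gate, each child has the same
label.
\item Every leaf is labeled with an input gate whose value is true.
\end{itemize}
If a labeling meets the requirements, induction from the leaves shows that all its
labels are true gates, so the circuit accepts. If the circuit accepts, we can
choose true gates from the root downwards, and every path reaches an input gate
within $H$ steps. Thus the requirements can be met exactly if the circuit accepts.

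Each requirement is a conjunction of conditions on single nodes or single edges.
We let a table entry be $0$ if the condition holds and $2$ otherwise, which
satisfies~(\ref{eq:lip}). By (P1) and (P2), the circuit accepts if and only if
$\opt(\calS)\le\Phi$, and the number $\Phi$ depends only on $\ell$. The input
affects only the tables of the leaves, and each of their entries depends on at most
one input bit. By (P3), every character of $\calS$ is therefore a constant, an
input bit or a negated input bit. By (P4), the pattern can be computed in
logarithmic space. This establishes our first theorem.

\begin{theorem}
\label{thm:parallel}
The OFA decision problem is LOGCFL-complete under logspace-uniform projections,
even for binary strings with $m=8n$. For every instance, an optimal FA can be
constructed in $O(\log(nm))$ time on a CRCW PRAM with polynomially many processors.
\end{theorem}

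In particular, the decision problem is in NL only if NL equals LOGCFL. Since a
projection adds no depth apart from negating inputs, circuits of fan-in two and
depth $o(\log^2(nm))$ for the problem would give circuits of depth $o(\log^2\ell)$
for every language in LOGCFL. The same implication holds for deterministic working
space. There is also an unconditional consequence. Parity is in LOGCFL, and Beame
and H{\aa}stad~\cite{BH} proved that it needs $\Omega(\log\ell/\log\log\ell)$ time
on a CRCW PRAM with polynomially many processors, even a non-uniform one. For the
decision problem, logarithmic time is therefore optimal on such machines up to a
factor of $O(\log\log(nm))$.

\subsection{Lower bound for the dynamic OFA problem}
\label{sec:dynamic}
Fix $k\ge4$, and consider a simple graph with vertex set $[q]$. Let $e(y,y')=0$ if
$y$ and $y'$ are adjacent, and $e(y,y')=2$ otherwise. In particular, $e(y,y)=2$.
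Our tree is a path $a,b,c$ with root $a$, together with $k-3$ leaves attached to
each of these three nodes. We make $c$ the last child of $b$ and add the chord
$ac$. The tree has constant size, so $n=\Theta(q)$.

We want the labels of $a$, $b$ and $c$ to form a triangle, but the variation of
$\Phi$ could outweigh the cost of a missing edge. We cancel it using the table of
the edge $ab$. Let $\Phi^*$ be the maximum of $\Phi$, and define
\[
h(x_a,x_b)=\left\lceil\frac{\Phi^*-\Phi(x_a,x_b)}{W-1}\right\rceil .
\]
This is not circular, because $\Phi$ and $W$ do not depend on the tables. By (P2),
we have $0\le h\le6(q-1)$, and $h$ changes by at most one when $x_a$ changes by
one. Hence $f_{ab}=h+e$ has values in $\{0,\ldots,6q\}$ and
satisfies~(\ref{eq:lip}). Every other edge, including the chord, gets the table
$e$. The node tables of $a$, $b$ and $c$ are zero, and all entries in the tables of
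the leaves are initially $2$.

Call a labeling \emph{valid} if $e(x_u,x_v)=0$ for every edge $uv$ and $f_v(x_v)=0$
for every node $v$. Since $\mu_b=1$, the expression minimized in (P1) is
$\Phi+(W-1)h$ for a valid labeling. For any other labeling it exceeds
$\Phi+(W-1)h$ by at least $2\cdot W/2=W$. The definition of $h$ gives
\[
\Phi^*\le\Phi(x_a,x_b)+(W-1)h(x_a,x_b)<\Phi^*+W .
\]
Consequently, $\opt(\calS)<\Phi^*+W$ if and only if a valid labeling exists.

We compute $\Phi^*$ and $\calS$ in $O(q^2)$ time and give $\calS$ to a dynamic
algorithm. Then we go through all $(k-3)$-cliques $\{y_1,\ldots,y_{k-3}\}$ of the
graph. For each $i$, we switch $f_v(y_i)$ to $0$ at the $i$-th leaf $v$ of each of
$a$, $b$ and $c$. A valid labeling must give these three leaves the label $y_i$. So
a valid labeling exists exactly if the common neighborhood of
$y_1,\ldots,y_{k-3}$ contains a triangle, that is, if these vertices extend to a
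$k$-clique. We compare the reported optimum with $\Phi^*+W$ and switch the entries
back.

By (P3), each of the $O(q^{k-3})$ rounds changes a single character $24(k-3)$
times. A dynamic algorithm with preprocessing time $O(n^\gamma)$ and amortized
update time $O(n^{3-\eps})$ thus leads to a total time of
$O(q^2+q^\gamma+q^{k-\eps})$. This gives our second theorem.

\begin{theorem}
\label{thm:dynamic}
Let $\gamma\ge1$ and $0<\eps\le1$. Suppose that an algorithm solves the dynamic OFA
problem for $n$ binary strings of length $8n$ and any sequence of $M$ changes in
total time $O(n^\gamma+Mn^{3-\eps})$. Then, for every constant
$k\ge\max\{4,\gamma+1\}$, a $k$-clique in a graph with $q$ vertices can be detected
in $O(q^{k-\eps})$ time. The reduction is combinatorial, so under the combinatorial
$k$-clique hypothesis there is no such combinatorial algorithm.
\end{theorem}

The changes do not depend on the answers. The theorem therefore holds even if the
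algorithm is told all changes in advance.

\subsection{Simulating prices}
\label{sec:prices}
It remains to prove Lemma~\ref{lem:encoding}. As a first step, we show how to
attach prices of our choice to cuts.

Suppose that we are given a sequence of \emph{sites}, where site $i$ has an integer
\emph{capacity} $K_i\ge1$, and a set of $r$ \emph{knives}. A knife $\kappa$ has a
set $A_\kappa$ of sites and, for each $i\in A_\kappa$, an integer \emph{price}
$\pi_\kappa(i)$ between $0$ and $K_i$. We say that $\kappa$ meets or misses a set
of sites if $A_\kappa$ does. Fix an integer $W>r$.

We replace site $i$ by a \emph{block} of $4K_i+1$ consecutive gaps. Within the
block, the $2K_i+1$ odd-numbered gaps are \emph{separators} and the $2K_i$
even-numbered gaps are \emph{tokens}. The first $K_i$ tokens are red and the others
are blue. Let $T$ be the total number of tokens. We use the following $m=2W$
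columns.
\begin{itemize}
\item For each knife $\kappa$, the column $B_\kappa$ consists of all separators and
the first $\pi_\kappa(i)$ tokens of every block $i\in A_\kappa$.
\item For each knife $\kappa$, the column $\bar B_\kappa$ consists of all gaps
except the tokens in $B_\kappa$.
\item There are $W-r$ columns consisting of all gaps except the red tokens, and
$W-r$ columns consisting of all gaps except the blue tokens.
\end{itemize}
The columns of the third kind cover all gaps. A token is absent from exactly one of
$B_\kappa$ and $\bar B_\kappa$ for each $\kappa$, and from $W-r$ columns of the
third kind. Hence $|\com(\{g\})|=W$ for every token $g$. We call the columns of the
second and third kind \emph{padding columns}. As $B_\kappa$ contains no blue token,
every padding column contains all separators and all tokens of at least one color.

We identify an interval $J$ of sites with the union of its blocks. A cut of such a
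piece is a \emph{move}, and the tokens that a move deletes are \emph{lost}. A move
with $B_\kappa$ loses $\pi_\kappa(i)$ tokens in each block $i\in A_\kappa\cap J$
and turns the other tokens of that block into one-element pieces. We say that it
\emph{removes} these sites. The other pieces that it leaves are the maximal
intervals of $J\setminus A_\kappa$. A move with a padding column loses at least
$K_i$ tokens in each block $i\in J$ and leaves only single tokens. By induction,
every piece of every cutting is an interval of sites or a single token.

Let $\mu(J)$ be the number of knives that miss $J$. All padding columns meet $J$,
so $|\com(J)|=\mu(J)$. A cutting $\Gamma$ that loses $\lambda(\Gamma)$ tokens
therefore has saving
\begin{equation}
W\bigl(T-\lambda(\Gamma)\bigr)+\nu(\Gamma),
\label{eq:saving}
\end{equation}
where $\nu(\Gamma)$ is the sum, over all moves, of $\mu(J)$ times the number of
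gaps that the move deletes from its piece $J$. Note that $0\le\nu(\Gamma)\le nr$.
Taking $W>nr$ would make this term negligible, but the strings would then be too
long for Theorem~\ref{thm:dynamic}. We will take $W=4n$ and keep track of $\nu$
exactly.

\subsection{Encoding a labeling instance}
\label{sec:encoding}
We use one knife for each node and each label. A node passes its label to a child
through the two endpoints of the piece that its knife leaves for that child.

\paragraph{Sites.}
Each node has a \emph{guard}, which is a site of capacity $Z=30qt$. Each node other
than the root also has a \emph{left ruler} and a \emph{right ruler}, except that
$b$ has no right ruler if there is a chord. A ruler consists of $q$ sites of
capacity $7$. For a node $v$ with children $w_1,\ldots,w_p$, define the sequence
\[
\sigma(v)=(\text{left ruler of }v)\ (\text{guard of }v)\
\sigma(w_1)\cdots\sigma(w_p)\ (\text{right ruler of }v),
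\]
omitting rulers that do not exist. The sequence of all sites is
$\sigma(\text{root})$. The sites of a ruler are numbered $1,\ldots,q$ from the
outside, that is, from the left in a left ruler and from the right in a right
ruler.

A ruler of $v$ is \emph{read} by $v$ and \emph{written} by the parent of $v$. The
one exception is that, if there is a chord, the right ruler of $c$ is written by
$a$. The \emph{end rulers} of $v$ are the rulers inside $\sigma(v)$ that are
written by proper ancestors of $v$. The root has none, and every other node has
two, one at each end of $\sigma(v)$. With a chord, the end rulers of $b$ are its
own left ruler and the right ruler of $c$.

For a ruler $R$ and a label $y$, let $d_R(y)=y$ if $R$ is a left ruler and
$d_R(y)=q+1-y$ if it is a right ruler. Each ruler also gets a table $f_R$. For the
left ruler of a node $v$ with parent $u$, it is $f_{uv}$. If there is a chord, the
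right ruler of $c$ has $f_R(i,y)=f_{ac}(q+1-i,y)$. All other right rulers have
$f_R=0$. These tables satisfy~(\ref{eq:lip}).

\paragraph{Knives.}
The knife $(v,y)$, for a node $v$ and a label $y$, contains the following sites.
\begin{itemize}
\item Every site outside $\sigma(v)$, at a price equal to its capacity.
\item The sites $1,\ldots,d_R(y)$ of each ruler $R$ written by $v$, at price $7$.
\item All sites of each ruler $R$ read by $v$. Site $1$ has price $3$, and site
$i\ge2$ has price $3+f_R(i-1,y)-f_R(i,y)$, which lies between $0$ and $6$.
\item The guard of $v$, at price $f_v(y)+\sum_R f_R(q,y)\le14q$, where $R$ ranges
over the rulers read by $v$.
\end{itemize}
There are $r=qt$ knives. The guards give $t(4Z+1)$ gaps, and each of the fewer than
$2t$ rulers gives $29q$ gaps. Hence $n=\Theta(qt^2)$ and $n>120r$. We apply
Section~\ref{sec:prices} with $W=4n$, so that $m=8n$, and obtain the strings
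from~(\ref{eq:strings}).

A \emph{$v$-piece} is an interval obtained from $\sigma(v)$ by omitting, in each end
ruler of $v$, the sites up to some number. The initial piece is a $v$-piece for the
root $v$. Every $v$-piece contains the guard of $v$, and there are three cases for
a move on it.
\begin{itemize}
\item Case 1: The move uses a knife $(v,y)$. It removes the guard of $v$, what is
left of the rulers read by $v$, and the sites $1,\ldots,d_R(y)$ of each ruler $R$
written by $v$. This includes the first site of $\sigma(w)$ for every child $w$.
Apart from single tokens, it therefore leaves exactly one $w$-piece for each child
$w$. We call it a \emph{main move} of $v$.
\item Case 2: The move uses a knife $(u,y)$ with $u$ a proper ancestor of $v$.
Inside $\sigma(v)$, this knife contains exactly the sites $1,\ldots,d_R(y)$ of
those end rulers $R$ that are written by $u$. The move removes such sites at price
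$7$ and, apart from single tokens, leaves a smaller $v$-piece. We call it a
\emph{trim}.
\item Case 3: The move uses any other knife or a padding column. Such a knife
contains the guard of $v$ at price $Z$. Either way, the move loses at least $Z$
tokens.
\end{itemize}

\paragraph{The cutting of a labeling.}
For a labeling $x$, let $\Gamma_x$ be the cutting whose moves are the main moves
with the knives $(v,x_v)$. For a ruler $R$ with writer $u$, we abbreviate
$d_R(x_u)$ to $d_R$. The move of $v$ removes its guard, $\alpha_v$ sites from the
rulers that it reads and $\beta_v$ sites from the rulers that it writes, where
\[
\alpha_v=\sum_{R\text{ read by }v}(q-d_R),\qquad
\beta_v=\sum_{R\text{ written by }v}d_R .
\]
On a ruler $R$ read by $v$, the prices of the sites $d_R+1,\ldots,q$ telescope to
\[
3(q-d_R)+f_R(d_R,x_v)-f_R(q,x_v),
\]
and the last term is canceled by the price of the guard. So the move loses
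$3\alpha_v+7\beta_v+F_v(x)$ tokens. The block of a ruler site has $15$ separators,
and hence the move deletes $D_v+F_v(x)$ gaps, where
\[
D_v=2Z+1+18\alpha_v+22\beta_v .
\]
Let $\mu_v(x)=\mu(J)$ for the piece $J$ that this move cuts. The knives of Cases~1
and~3 meet $J$ in its guard. By Case~2, $\mu_v(x)$ is the number of pairs $(u,y)$
such that $u$ is a proper ancestor of $v$ and
\begin{equation}
d_R(y)\le d_R(x_u)\quad\text{for every end ruler $R$ of $v$ written by $u$.}
\label{eq:mu}
\end{equation}
By~(\ref{eq:saving}), subtracting the saving of $\Gamma_x$ from $nm$ gives
$\Phi(x)+\sum_v(W-\mu_v(x))F_v(x)$ with
\begin{equation}
\Phi(x)=nm-WT+\sum_v\bigl(W(3\alpha_v+7\beta_v)-\mu_v(x)D_v\bigr).
\label{eq:phi}
\end{equation}
No quantity in~(\ref{eq:phi}) depends on the tables, and $\mu_v\le r\le W/2$. By
Lemma~\ref{lem:saving}, property (P1) follows once we show that some $\Gamma_x$ has
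maximum saving.

\paragraph{Optimal cuttings.}
Let $\Gamma$ be a cutting of maximum saving. Every $\Gamma_x$ loses at most $28qt$
tokens, since $\sum_v(3\alpha_v+7\beta_v)\le 7q\cdot2t$ and $F_v(x)\le14q$. Its
saving is thus at least $W(T-28qt)$. A cutting that loses at least $Z$ tokens has
saving at most $W(T-30qt)+nqt$, which is smaller. So Case~3 does not occur in
$\Gamma$. By induction from the root, the moves of $\Gamma$ consist of one main
move for each node and possibly some trims. The main moves define a labeling $x$.

Suppose that the trims remove $\tau\ge1$ sites in total. We compare $\Gamma$ with
$\Gamma_x$. A trimmed site of a ruler $R$ is removed after the main move of the
writer of $R$, so its number exceeds $d_R$. It is removed at price $7$ in $\Gamma$,
and by the reader of $R$ at price at most $6$ in $\Gamma_x$. Every other site is
removed by the main move of the same node in both cuttings. Hence
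\[
\lambda(\Gamma)\ge\lambda(\Gamma_x)+\tau .
\]

Next we bound $\nu(\Gamma)$. The trims delete $22\tau$ gaps and contribute at most
$22\tau r$. Let the main move of $v$ cut $J'$ in $\Gamma$ and $J$ in $\Gamma_x$.
Then $J'\subseteq J$, all sites of $J\setminus J'$ are trimmed, and the gaps that
the move deletes in $\Gamma$ are among those that it deletes in $\Gamma_x$.
Consider a knife $(u,y)$ that meets $J$ but misses $J'$. It misses the guard of
$v$, so it belongs to Case~2. For some end ruler $R$ written by $u$, the site
numbered $d_R(y)$ then lies in $J\setminus J'$. That site determines both $u$ and
$y$, so there are at most $\tau$ such knives. Therefore $\mu(J')\le\mu(J)+\tau$.
The main moves together delete fewer than $n$ gaps, and we get
\[
\nu(\Gamma)\le\nu(\Gamma_x)+\tau n+22\tau r<\nu(\Gamma_x)+\tau W .
\]
By~(\ref{eq:saving}), $\Gamma$ has a smaller saving than $\Gamma_x$, a
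contradiction. So $\Gamma$ has no trims and equals $\Gamma_x$, which proves (P1).

\paragraph{The remaining properties.}
If a left and a right ruler have the same writer, their two values $d_R$ add up to
$q+1$. If both end rulers of $v$ are written by its parent $u$, then~(\ref{eq:mu})
holds for $(u,y)$ only when $y=x_u$, and it holds for all knives of higher
ancestors. In this case $\mu_v=1+q(\mathrm{depth}(v)-1)$. For the root we have
$\mu_v=0$. Without a chord, all of $\alpha_v$, $\beta_v$ and $\mu_v$ are therefore
independent of $x$, and so is $\Phi$.

With a chord, both end rulers of $b$ are written by $a$, so $\mu_b=1$ and $\beta_a$
is still constant. Among all $\alpha_v$, $\beta_v$ and $\mu_v$, the only ones that
depend on $x$ are
\begin{align*}
\alpha_b&=q-x_a, & \beta_b&=x_b+\mathrm{const},\\
\alpha_c&=q-1+x_a-x_b, & \mu_c&=q+1-x_a+x_b .
\end{align*}
Substituting in~(\ref{eq:phi}) gives
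\[
\Phi=\mathrm{const}+4Wx_b-D_b-\mu_cD_c .
\]
If $x_a$ or $x_b$ changes by one, then $D_b$ changes by at most $22$, $D_c$ by
$18$, and $\mu_c$ by one. Since $D_c<n$ and $\mu_c\le2q$, the sum $D_b+\mu_cD_c$
changes by at most $22+n+36q\le2n$. So $\Phi$ changes by at most $2n\le W-1$ with
$x_a$, and by at most $4W+2n\le5(W-1)$ with $x_b$. This proves (P2).

An entry $f_v(y)$ occurs only in the price of the guard of $v$ for the knife
$\kappa=(v,y)$. Raising it from $0$ to $2$ adds two consecutive tokens $g$ and
$g+2$ to $B_\kappa$ and takes them out of $\bar B_\kappa$. By~(\ref{eq:strings}),
this flips the characters of $S_{g+1}$ and $S_{g+2}$ in these two positions and
nothing else. Different entries belong to different knives. The columns of the
third kind never change, and they keep consecutive strings distinct. This proves
(P3).

Finally, all capacities, prices and block boundaries, as well as $\Phi$, are
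polynomially bounded integers given by explicit sums over the tree. They and the
parities in~(\ref{eq:strings}) can be computed in logarithmic space. For a fixed
tree, each of these sums takes constant time, and each of the $O(q)$ positions of
the strings is filled by one scan over the $O(q)$ gaps. This proves (P4) and
completes the proof of Lemma~\ref{lem:encoding}.

\section{Conclusions}
\label{sec:conc}
We have shown that the OFA decision problem is LOGCFL-complete. We have also shown
that, for $m=8n$ and under the combinatorial $k$-clique hypothesis, a combinatorial
algorithm with polynomial preprocessing time cannot handle the change of one
character polynomially faster than the algorithm of Erlebach and Papadopoulos
handles a new instance. Both results come from one encoding of labeling problems,
which needs neither weights nor more than two characters.

Our parallel algorithm uses many more than $O(n^2m)$ operations, and completeness
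does not determine how many processors are necessary. Theorem~\ref{thm:dynamic}
does not rule out faster dynamic algorithms based on fast matrix multiplication,
which is known to speed up clique detection~\cite{NP}. It would be interesting to
know whether such algorithms can benefit from the previous solution.

\end{document}
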